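# Convergence of Discrete-Time Distributed Population Dynamics: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Martinez-Piazuelo, Diaz-Garcia, Quijano, and Giraldo asserts that, in concave potential games on well-connected graphs, discrete-time distributed population dynamics with a small step converge to a global Nash equilibrium from every interior state. We show that this is false as stated, already for the Smith and replicator dynamics on a three-node path. We then give a short, elementary proof of a corrected theorem with the original step-size bound. Assume in addition that the revision protocol cannot stall between two populated neighboring strategies. Then a trajectory converges to the set of global Nash equilibria if and only if all its cluster points have connected support. It follows that convergence to this set holds from interior states near it, and from all interior states when the graph is complete. No other connected graph has the latter property for all admissible games. For separable potentials on well-connected graphs, the Smith dynamics converge to a single equilibrium from every interior state.

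**Keywords:** Population dynamics; Potential games; Distributed optimization; Discrete-time systems.

## 1 Introduction

Population dynamics describe how a fixed mass of agents redistributes itself among finitely many strategies [10, 12]. When agents may only switch along the edges of a graph, the dynamics become distributed algorithms for resource allocation [2], related to the weighted gradient methods of [13]. Martinez-Piazuelo, Diaz-Garcia, Quijano, and Giraldo [9] introduced a broad discrete-time family of such dynamics. Their main result, [9, Theorem 2], asserts global convergence to Nash equilibrium in concave potential games under an explicit bound on the step size.

That theorem cannot be proved at full strength, because it is false. Its connectivity hypothesis concerns only the equilibria. Far from them, a strategy that links two parts of the graph may die out, and mass is then trapped on the wrong side. The proof in [9] fails in two places. Its Lemma 3, which identifies local and global Nash equilibria, is incorrect. Its last step infers convergence to a maximizer from the strict increase of the potential, which does not follow.

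The closest earlier works on this difficulty concern continuous time. Bansode, Deshpande, and Singh [1] describe the extinction of cut nodes under the distributed replicator dynamics with quadratic potentials, and relate optimality to connectivity. Mandal and Tallapragada [5, 6] treat payoffs with diminishing returns at each node. They prove convergence to the set of graph-constrained equilibria and study when such an equilibrium is unique. Zino, Como, and Fagnani [14] study global convergence of imitation dynamics without graph constraints. Our proof also adapts an idea from interior-point optimization [11, 3], namely that concavity forces first-order quantities to be constant on the set of cluster points.

This paper makes three contributions, all within the hypotheses of [9, Theorem 2]. First, for protocols that cannot stall, we prove that convergence to the equilibrium set is equivalent to connectedness of the support at every cluster point (Theorem 1). The whole proof is in Appendices A.3 and A.5. It uses no second derivatives, no spectral theory, and no result of [9]. Second, we derive conditions for convergence that can be checked in advance (Corollary 1). Third, we give explicit counterexamples to the original statement, and we show that it fails on every connected non-complete graph (Proposition 1).

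Section 2 fixes the model and recalls the original statement. Section 3 presents our results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are collected in the appendices.

## 2 Distributed Population Dynamics in Discrete Time

Let $\mathcal V=\{1,\dots,n\}$ be the set of strategies and $m>0$ the population mass. Write

$$
\Delta=\Big\{\mathbf x\in\mathbb R^n_{\ge0}:\sum_i x_i=m\Big\},\qquad \operatorname{int}(\Delta)=\Delta\cap\mathbb R^n_{>0},\qquad \operatorname{supp}(\mathbf x)=\{i:x_i>0\}.
$$

The graph $\mathcal G$ on $\mathcal V$ has weights $w_{ij}=w_{ji}\ge0$, and distinct nodes $i,j$ are *neighbors* if $w_{ij}>0$. A subset of $\mathcal V$ is *connected* if it induces a connected subgraph. We denote the coordinate vectors by $\mathbf e_i$ and the all-ones vector by $\mathbf 1$, and we put $|t|_+=\max(t,0)$.

**Standing Assumption 1:** The fitness vector is $\mathbf f=\nabla p$, where the potential $p:\mathbb R^n_{\ge0}\to\mathbb R$ is concave and continuously differentiable. The map $\mathbf f$ is $L$-Lipschitz in the Euclidean norm, with $L>0$.

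A protocol is a function $\phi(i,j)=\phi(x_i,x_j,f_i,f_j)\ge0$. The Smith dynamics use $\phi(i,j)=1$, and the replicator dynamics use $\phi(i,j)=x_j$. The update rule of [9] is

$$
x_i[k+1]=x_i[k]+\epsilon\sum_{j}d_{ij}(f_i-f_j), \tag{1}
$$

where $d_{ii}=0$ and, for $i\ne j$,

$$
d_{ij}=w_{ij}\cdot
\begin{cases}
x_j\phi(j,i)&\text{if } f_i>f_j,\\
x_i\phi(i,j)&\text{if } f_i<f_j,\\
\tfrac12x_j\phi(j,i)+\tfrac12x_i\phi(i,j)&\text{if } f_i=f_j.
\end{cases}\tag{2}
$$

Quantities without an argument are evaluated at $\mathbf x[k]$. Note that $d_{ij}=d_{ji}\ge0$ on $\Delta$. The step size is restricted through the constants

$$
\bar\delta=\sup_{i\in\mathcal V,\ \mathbf x\in\Delta}\ \sum_j w_{ij}\phi(i,j)|f_i-f_j|,\qquad
\bar\ell=\sup_{i\in\mathcal V,\ \mathbf x\in\operatorname{int}(\Delta)}\ \sum_j d_{ij}.
$$

**Standing Assumption 2:** The initial state lies in $\operatorname{int}(\Delta)$, and $\phi(i,j)>0$ on $\operatorname{int}(\Delta)$ for all $i,j$. The constants $\bar\delta,\bar\ell$ are finite and positive, and

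$$
0<\epsilon<\min\Big\{\frac1{\bar\delta},\frac1{\bar\ell L}\Big\}.\tag{3}
$$

Both standing assumptions are in force throughout. A state $\mathbf y\in\Delta$ is a *global Nash equilibrium* of the game $F=(\mathcal G,\mathbf f,m)$ if $f_i(\mathbf y)\ge f_j(\mathbf y)$ for all $i\in\operatorname{supp}(\mathbf y)$ and all $j$. It is a *local Nash equilibrium* if this is required only for neighbors $j$ of $i$. The two sets are denoted by $\mathrm{GNE}(F)$ and $\mathrm{LNE}(F)$. In [9], the graph is called *well-connected* when the following holds.

**Assumption 1:** For every $\mathbf x^*\in\mathrm{GNE}(F)$, the set $\operatorname{supp}(\mathbf x^*)$ is connected, and every node outside it has a neighbor in it.

**Claim** ([9, Theorem 2])**:** Suppose that Assumption 1 holds, that $p$ is twice continuously differentiable, and that each $f_i$ depends only on the masses at $i$ and its neighbors. Then the dynamics (1) converge to a global Nash equilibrium.

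We say that a trajectory *converges to* $\mathrm{GNE}(F)$ if its distance to that set tends to zero. Convergence to the set is the goal announced in [9, Appendix A.6], and our counterexamples refute the Claim even in this weaker sense. We say explicitly when we prove convergence to a single point.

## 3 Analysis of the Dynamics

### 3.1 Equilibrium Points

A state $\mathbf y\in\Delta$ belongs to $\mathrm{GNE}(F)$ exactly when $\mathbf f(\mathbf y)^\top(\mathbf z-\mathbf y)\le0$ for all $\mathbf z\in\Delta$. By concavity, $\mathrm{GNE}(F)$ is therefore the nonempty compact set of maximizers of $p$ on $\Delta$. Define

$$
p_{\mathrm{cut}}=\sup\{p(\mathbf y):\mathbf y\in\Delta,\ \operatorname{supp}(\mathbf y)\text{ is not connected}\},
$$

with $\sup\emptyset=-\infty$. The first lemma shows that Assumption 1 protects a neighborhood of the equilibria.

**Lemma 1:** Under Assumption 1, $p_{\mathrm{cut}}<\max_\Delta p$.

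*Proof:* Given in Appendix A.1. ■

Assumption 1 does not exclude non-global local equilibria (Section 4.1). It does exclude them when $p$ is *separable*, that is, when $p(\mathbf x)=\sum_ip_i(x_i)$. In that case $f_i$ is a non-increasing $L$-Lipschitz function of $x_i$ alone.

**Lemma 2:** If Assumption 1 holds and $p$ is separable, then $\mathrm{LNE}(F)=\mathrm{GNE}(F)$.

*Proof:* Given in Appendix A.2. ■

### 3.2 Invariant Sets

Put $\mathbf u[k]=\mathbf x[k+1]-\mathbf x[k]$. By the symmetry of $d_{ij}$, every $\mathcal T\subseteq\mathcal V$ satisfies

$$
\sum_{i\in\mathcal T}u_i[k]=\epsilon\sum_{i\in\mathcal T}\sum_{j\notin\mathcal T}d_{ij}(f_i-f_j).\tag{4}
$$

Thus a set of strategies cannot lose mass while each of its members is at least as fit as its outside neighbors. The next lemma shows that trajectories remain in the interior and in the superlevel sets of $p$.

**Lemma 3:** Let $Q[k]=\sum_{i<j}d_{ij}(f_i-f_j)^2$. For all $k\ge0$ we have $\mathbf x[k]\in\operatorname{int}(\Delta)$ and

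$$
p(\mathbf x[k+1])-p(\mathbf x[k])\ge\epsilon(1-\epsilon\bar\ell L)\,Q[k]\ge0.\tag{5}
$$

Moreover, $p(\mathbf x[k])$ converges, $Q[k]\to0$, and $\mathbf u[k]\to\mathbf 0$.

*Proof:* Given in Appendix A.3. ■

**Remark 1:** The invariance argument is that of [9]. The estimate (5) is also what the calculation in [9] yields, by way of a Hessian, an eigendecomposition, and Gershgorin's theorem. Here one application of the Cauchy–Schwarz inequality gives the same constant.

For separable potentials, trajectories also remain in $\ell_1$-balls centered at equilibria. This is an instance of the principle of Crandall and Tartar [4] that order-preserving, mass-conserving maps do not expand $\ell_1$-distances. We prove it directly.

**Lemma 4:** If $p$ is separable and $\mathbf x^*\in\mathrm{GNE}(F)$, then $\|\mathbf x[k]-\mathbf x^*\|_1$ is non-increasing in $k$.

*Proof:* Given in Appendix A.4. ■

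### 3.3 Convergence

Mere positivity of $\phi$ allows the dynamics to stall even with two strategies (Section 4.3). The following condition is what we mean by a protocol that cannot stall.

**Assumption 2:** For all neighbors $i,j$ and all $\eta>0$, the function $\phi(i,j)$ is bounded away from zero on $\{\mathbf x\in\operatorname{int}(\Delta):x_i,x_j\ge\eta\}$.

By compactness, this holds if $\phi(i,j)$ is continuous on $\Delta$ and positive wherever $x_ix_j>0$. In particular, it holds for the Smith and replicator dynamics.

**Theorem 1:** Under Assumptions 1 and 2, a trajectory of (1) converges to $\mathrm{GNE}(F)$ if and only if each of its cluster points has connected support. The "if" part does not require Assumption 1.

*Proof:* Given in Appendix A.5. ■

**Remark 2:** The proof shows that the fitness vector converges, without deciding whether the state does. For this we use the fact that the gradient of a concave function is constant on its maximizers over a convex set. The fact is due to Mangasarian [7] and is used in a similar way in [11, 3]. We verify it directly in (6). Once the fitness vector converges, the best strategies eventually stop losing mass, as in the classical proof that limits of interior replicator trajectories are Nash equilibria [12].

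**Corollary 1:** Under Assumptions 1 and 2, the trajectory converges to $\mathrm{GNE}(F)$ in each of the following cases:

- (a) $\mathcal G$ is complete.
- (b) $p(\mathbf x[0])>p_{\mathrm{cut}}$. This covers all interior states sufficiently close to $\mathrm{GNE}(F)$.
- (c) $p$ is separable, and every $\phi(i,j)$ is bounded away from zero on $\operatorname{int}(\Delta)$, as in the Smith dynamics.

In each case, if $p$ is separable or has a unique maximizer on $\Delta$, then $\mathbf x[k]$ converges to a single global Nash equilibrium.

*Proof:* Given in Appendix A.6. ■

**Remark 3:** Under Assumption 1, case (c) justifies the use of the Smith dynamics for the allocation problem of [9, Section 4.1]. It also covers the problem of [9, Section 4.2] when the controller outputs are held fixed.

Case (a) cannot be extended to any other connected graph, whatever the protocol.

**Proposition 1:** Let $\mathcal G$ be connected and not complete, and let $m=n$. There is a strictly concave quadratic potential with the following properties:

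- Each $f_i$ depends only on the masses at $i$ and its neighbors.
- $\mathrm{GNE}(F)=\{\mathbf 1\}$, so Assumption 1 holds.
- From a nonempty relatively open set of interior initial states, the trajectory stays away from $\mathbf 1$ for every protocol and step size allowed by Standing Assumption 2.

*Proof:* Given in Appendix A.7. ■

## 4 Illustrative Counterexamples

Each example below satisfies every hypothesis of the Claim and violates its conclusion for every step size in (3). All edges have weight one. By Lemma 3, the trajectories remain interior.

### 4.1 A Coupled Potential and an Arbitrary Protocol

Take the path $1-2-3$, the mass $m=3$, and

$$
p(\mathbf x)=-\tfrac12\big[(x_1-1)^2+(x_2-5x_1+4)^2+(x_3-1)^2\big].
$$

The only equilibrium is $(1,1,1)$, so Assumption 1 holds. The fitness functions are local:

$$
f_1=21-26x_1+5x_2,\qquad f_2=5x_1-x_2-4,\qquad f_3=1-x_3.
$$

For the Smith dynamics, $|f_i|\le57$ on $\Delta$ gives $0<\bar\delta\le228$. Also $0<\bar\ell\le6$, and $L=31$ is a Lipschitz constant. Hence $\epsilon=1/250$, for instance, satisfies (3).

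On $\Delta$ we have $f_3-f_2=2(1-2x_1+x_2)$. If $x_3>5/2$, then $x_1<1/2$, so $f_3>f_2$ and $x_3$ does not decrease. Therefore

$$
x_3[0]>5/2\quad\Longrightarrow\quad x_3[k]>5/2\ \text{ for all }k,
$$

and the trajectory never approaches $(1,1,1)$. The argument applies to every admissible protocol.

The state $(0,0,3)$ has fitness vector $(21,-4,-2)$. It is a local but not a global Nash equilibrium, which refutes [9, Lemma 3].

### 4.2 A Separable Potential and the Replicator Dynamics

On the same path, take $m=60$, $\phi(i,j)=x_j$, and $p(\mathbf x)=-\frac12\|\mathbf x-\mathbf a\|_2^2$ with $\mathbf a=(58,1,1)$. The only equilibrium is $\mathbf a$, the constants $\bar\delta,\bar\ell$ are finite and positive, and $d_{ij}=x_ix_j$ on edges. On $\Delta$,

$$
f_1-f_2=2x_2+x_3-3,\qquad f_2-f_3=x_3-x_2.
$$

Let $\mathcal R=\{\mathbf x\in\operatorname{int}(\Delta):x_2+4\le x_3\le5\}$, which contains $(55,\frac14,\frac{19}4)$. On $\mathcal R$ we have $x_1\ge54$ and $f_1-f_2\ge1$. In one step from $\mathcal R$, the coordinate $x_3$ decreases, while $x_3-x_2$ changes by

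$$
\epsilon x_2\big[x_1(f_1-f_2)-2x_3(x_3-x_2)\big]\ge\epsilon x_2(54-50)>0.
$$

So $\mathcal R$ is invariant, and $x_3[k]>4$ for all $k$ although $a_3=1$.

Here local and global equilibria coincide, by Lemma 2. The gap in the last step of [9, Appendix A.6] is thus independent of the error in [9, Lemma 3]. The example also shows that the lower bound on $\phi$ in Corollary 1(c) cannot be replaced by Assumption 2.

### 4.3 A Stalling Protocol on a Complete Graph

Take two neighboring strategies, $m=1$, $p(\mathbf x)=x_1$, and $L=1$. Let $\phi(i,j)=x_i-\frac12$ if $x_i>\frac12$, and $\phi(i,j)=1$ otherwise. This protocol is positive, with $\bar\delta=1$ and $\bar\ell=\frac12$, so (3) reads $0<\epsilon<1$. If $x_2[k]>\frac12$, then

$$
x_2[k+1]-\tfrac12=(1-\epsilon x_2[k])\big(x_2[k]-\tfrac12\big)>0.
$$

The trajectory therefore never approaches the only equilibrium $(1,0)$, although all supports are connected. Hence Assumption 2 cannot be deleted from Theorem 1.

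## 5 Concluding Remarks and Future Work

The global convergence statement of [9] is false, but its step-size bound needs no change. For protocols that cannot stall, the only obstruction to convergence is a support that becomes disconnected in the limit. Well-connectedness removes this obstruction near the equilibria, and it removes it everywhere for the Smith dynamics with separable potentials.

Two questions are left open. When the potential is non-separable and has several maximizers, we have proved convergence only to the equilibrium set, and conditions for convergence to a single point would be useful. It would also be useful to modify (1) so that linking strategies cannot die out. By Proposition 1, a different choice of $\phi$ cannot achieve this for all games.

## A Appendices

### A.1 Proof of Lemma 1

Suppose otherwise. Then there are states $\mathbf y^r\in\Delta$ with disconnected supports and $p(\mathbf y^r)\to\max_\Delta p$. After passing to a subsequence, $\mathbf y^r\to\mathbf x^*\in\mathrm{GNE}(F)$, so $\operatorname{supp}(\mathbf y^r)\supseteq\operatorname{supp}(\mathbf x^*)$ for large $r$. By Assumption 1, every superset of $\operatorname{supp}(\mathbf x^*)$ is connected, a contradiction. ■

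### A.2 Proof of Lemma 2

Global equilibria are local ones by definition. Conversely, let $\mathbf y\in\mathrm{LNE}(F)$, let $\mathbf x^*$ be a point of $\mathrm{GNE}(F)$ nearest to $\mathbf y$, and put $\lambda=\max_v f_v(x_v^*)$. Suppose that $\mathbf y\ne\mathbf x^*$. Then both

$$
\mathcal A=\{i:y_i>x_i^*\}\quad\text{and}\quad\mathcal B=\{j:y_j<x_j^*\}\subseteq\operatorname{supp}(\mathbf x^*)
$$

are nonempty. By Assumption 1, some path from $\mathcal A$ to $\mathcal B$ has all its nodes, except possibly the first, in $\operatorname{supp}(\mathbf x^*)$. Take a shortest such path, say from $i$ to $j$. Its intermediate nodes $v$ lie outside $\mathcal A\cup\mathcal B$, so $y_v=x_v^*>0$. Also $y_i>0$.

Since $\mathbf y\in\mathrm{LNE}(F)$, the fitness at $\mathbf y$ is non-increasing along this path. Together with the monotonicity of $f_i$ and $f_j$, this gives

$$
\lambda=f_j(x_j^*)\le f_j(y_j)\le f_i(y_i)\le f_i(x_i^*)\le\lambda.
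$$

Hence $f_i=\lambda$ on $[x_i^*,y_i]$ and $f_j=\lambda$ on $[y_j,x_j^*]$. For small $t>0$, the state $\mathbf x^*+t(\mathbf e_i-\mathbf e_j)$ is then a global equilibrium closer to $\mathbf y$, a contradiction. ■

### A.3 Proof of Lemma 3

Suppose that $\mathbf x[k]\in\operatorname{int}(\Delta)$. Total mass is conserved, by (4) with $\mathcal T=\mathcal V$. Discarding the non-negative terms of the sum in (1) gives

$$
x_i[k+1]\ge x_i\Big(1-\epsilon\sum_{j:\,f_j>f_i}w_{ij}\phi(i,j)(f_j-f_i)\Big)\ge(1-\epsilon\bar\delta)\,x_i>0.
$$

By induction, the trajectory is interior.

The symmetry of $d_{ij}$ gives $\mathbf f^\top\mathbf u=\epsilon Q$. The Cauchy–Schwarz inequality gives $u_i^2\le\epsilon^2\bar\ell\sum_jd_{ij}(f_i-f_j)^2$, and hence $\|\mathbf u\|_2^2\le2\epsilon^2\bar\ell Q$. Integrating the $L$-Lipschitz gradient along the step, as in the standard analysis of gradient methods [8], we obtain

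$$
p(\mathbf x+\mathbf u)-p(\mathbf x)=\int_0^1\mathbf f(\mathbf x+t\mathbf u)^\top\mathbf u\,dt\ge\mathbf f^\top\mathbf u-\frac L2\|\mathbf u\|_2^2\ge\epsilon(1-\epsilon\bar\ell L)\,Q.
$$

This is (5). Since $p$ is bounded on $\Delta$ and $\epsilon\bar\ell L<1$, the values $p(\mathbf x[k])$ converge and $Q[k]\to0$. The bound on $\|\mathbf u\|_2$ then gives $\mathbf u[k]\to\mathbf 0$. ■

### A.4 Proof of Lemma 4

Put $\lambda=\max_vf_v(x_v^*)$ and

$$
a_i=x_i^*-x_i[k],\quad a_i'=x_i^*-x_i[k+1],\quad g_i=f_i(x_i[k])-\lambda,\quad c_i=\epsilon\sum_jd_{ij}<1/L.
$$

Then (1) reads $a_i'=a_i-c_ig_i+\epsilon\sum_jd_{ij}g_j$. We claim that

$$
|a_i'|_+\le|a_i|_+-c_i|g_i|_++\epsilon\sum_jd_{ij}|g_j|_+ .
$$

If $x_i^*=0$, this holds because $a_i,a_i',g_i\le0$. If $x_i^*>0$, then $f_i(x_i^*)=\lambda$, so $g_i=h_ia_i$ for some $h_i\in[0,L]$. Consequently,

$$
|a_i-c_ig_i|_+=(1-c_ih_i)|a_i|_+=|a_i|_+-c_i|g_i|_+,
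$$

and the claim follows from the subadditivity of $|\cdot|_+$.

When we sum the claim over $i$, the terms containing $g$ cancel by symmetry. Thus $\sum_i|a_i'|_+\le\sum_i|a_i|_+$. Because $\sum_ia_i'=\sum_ia_i=0$, the two sides equal $\frac12\|\mathbf x[k+1]-\mathbf x^*\|_1$ and $\frac12\|\mathbf x[k]-\mathbf x^*\|_1$. ■

### A.5 Proof of Theorem 1

By compactness, the trajectory converges to $\mathrm{GNE}(F)$ exactly when all its cluster points lie in that set. The "only if" part is therefore immediate from Assumption 1. Now suppose that every cluster point has connected support.

*Step 1: At a cluster point $\mathbf y$, the fitness is constant on the support.* Let $i,j\in\operatorname{supp}(\mathbf y)$ be neighbors. Along a subsequence tending to $\mathbf y$, Assumption 2 and (2) keep $d_{ij}$ bounded away from zero. Since $Q[k]\to0$, we get $f_i(\mathbf y)=f_j(\mathbf y)$. Connectedness extends the equality to the whole support.

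*Step 2: The fitness vector converges.* Let $\mathbf y,\mathbf z$ be cluster points with the same support. Lemma 3 gives $p(\mathbf y)=p(\mathbf z)$, and Step 1 gives $\mathbf f(\mathbf y)^\top(\mathbf z-\mathbf y)=0$. By concavity, for every $i\in\mathcal V$ and $t>0$,

$$
p(\mathbf z+t\mathbf e_i)\le p(\mathbf y)+\mathbf f(\mathbf y)^\top(\mathbf z+t\mathbf e_i-\mathbf y)=p(\mathbf z)+tf_i(\mathbf y).\tag{6}
$$

Subtracting $p(\mathbf z)$, dividing by $t$, and letting $t\downarrow0$ gives $f_i(\mathbf z)\le f_i(\mathbf y)$. By symmetry, $\mathbf f(\mathbf z)=\mathbf f(\mathbf y)$.

There are finitely many supports, so the bounded sequence $\mathbf f(\mathbf x[k])$ has finitely many cluster points. It eventually stays in a union of well-separated balls around them. Its increments are at most $L\|\mathbf u[k]\|_2\to0$, so it eventually stays in just one of these balls. Hence it converges to some $\bar{\mathbf f}$.

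*Step 3: The best strategies keep positive mass.* Let $\mathcal T=\{i:\bar f_i=\max_j\bar f_j\}$. From some time $K$ on, $f_i>f_j$ for all $i\in\mathcal T$ and $j\notin\mathcal T$. By (4),

$$
\sum_{i\in\mathcal T}x_i[k]\ge\sum_{i\in\mathcal T}x_i[K]>0\qquad\text{for all }k\ge K.
$$

So the support of any cluster point $\mathbf y$ meets $\mathcal T$. Since $\mathbf f(\mathbf y)=\bar{\mathbf f}$ is constant on that support, $\operatorname{supp}(\mathbf y)\subseteq\mathcal T$. This says that $\mathbf y\in\mathrm{GNE}(F)$. ■

### A.6 Proof of Corollary 1

In case (b), every cluster point $\mathbf y$ satisfies $p(\mathbf y)\ge p(\mathbf x[0])>p_{\mathrm{cut}}$ by (5). Its support is therefore connected, and Theorem 1 applies. By Lemma 1 and continuity, the inequality $p>p_{\mathrm{cut}}$ holds on a neighborhood of $\mathrm{GNE}(F)$. Case (a) is the special case $p_{\mathrm{cut}}=-\infty$.

In case (c), suppose that a cluster point $\mathbf y$ has $y_i>0$ and $f_j(\mathbf y)>f_i(\mathbf y)$ for some neighbors $i,j$. Along a subsequence tending to $\mathbf y$, we eventually have $d_{ij}=w_{ij}x_i\phi(i,j)$. Both $d_{ij}$ and $f_j-f_i$ are then bounded away from zero, contradicting $Q[k]\to0$. Thus every cluster point lies in $\mathrm{LNE}(F)$, which equals $\mathrm{GNE}(F)$ by Lemma 2.

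The last assertion is immediate when the maximizer is unique. When $p$ is separable, apply Lemma 4 to a cluster point $\mathbf x^*\in\mathrm{GNE}(F)$. The distance $\|\mathbf x[k]-\mathbf x^*\|_1$ is non-increasing and tends to zero along a subsequence, so it tends to zero. ■

### A.7 Proof of Proposition 1

Choose distinct nodes $s,t$ that are not neighbors. Since $\mathcal G$ is connected, $n\ge3$. Let $M$ be the number of edges and put $\mathbf r=n\mathbf e_s-(n-1)\mathbf e_t$, so that $\mathbf 1^\top\mathbf r=1$. Sums over $\{i,j\}$ below run over the edges.

The vector $\mathbf r-\frac1{2M}\sum_{\{i,j\}}(\mathbf e_i+\mathbf e_j)$ has zero sum. By connectedness, it is a linear combination of the edge differences $\mathbf e_i-\mathbf e_j$. Hence $\mathbf r=\sum_{\{i,j\}}\mathbf r^{ij}$, where $\mathbf r^{ij}$ vanishes outside $\{i,j\}$ and $\mathbf 1^\top\mathbf r^{ij}=1/M$. Define

$$
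\mathbf H=\sum_{\{i,j\}}\Big(M\,\mathbf r^{ij}(\mathbf r^{ij})^\top+(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top\Big).
$$

Then $\mathbf H\mathbf 1=\mathbf r$, and the off-diagonal entries of $\mathbf H$ vanish at non-neighbors. The matrix is a sum of positive semidefinite terms. If $\mathbf v^\top\mathbf H\mathbf v=0$, then $\mathbf v$ is constant and orthogonal to each $\mathbf r^{ij}$, so $\mathbf v=\mathbf 0$. Thus $\mathbf H$ is positive definite.

Let $\mathbf Z=\operatorname{diag}(n\mathbf e_t-\mathbf 1)$, which is invertible, and set

$$
p(\mathbf x)=-\tfrac12(\mathbf x-\mathbf 1)^\top\mathbf Z^{-1}\mathbf H\mathbf Z^{-1}(\mathbf x-\mathbf 1).
$$

This potential is strictly concave, has local fitness functions, and is maximized only at $\mathbf 1\in\Delta$. At the vertex $n\mathbf e_t$ of $\Delta$,

$$
\mathbf f(n\mathbf e_t)=-\mathbf Z^{-1}\mathbf H\mathbf 1=-\mathbf Z^{-1}\mathbf r=n\mathbf e_s+\mathbf e_t.
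$$

There, strategy $t$ has fitness $1$ and all its neighbors have fitness $0$. By continuity, there is $\eta\in(0,1)$ such that $t$ is fitter than all its neighbors on $\{\mathbf x\in\Delta:x_t>n-\eta\}$. By (4) with $\mathcal T=\{t\}$, a trajectory that starts in this set never leaves it. Hence $x_t[k]>2$ for all $k$, and the trajectory stays away from $\mathbf 1$. ■
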